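# When Capturing a Trajectory Is Insufficient for Reproducing It

Claude

*Autonomous unpublished manuscript*

## Abstract

A subspace can nearly contain a gradient-descent trajectory while gradient descent restricted to that subspace drifts away from it. Over a fixed number of vanishing steps, representation and restricted dynamics are known to reach second-order accuracy together, in two dimensions. We remove the restriction on the window. Consider $H$ steps of size $\eta\le1/\Lambda$ on a $\Lambda$-smooth convex loss, and put $\tau=\Lambda\eta H$. For every $k$ up to a constant fraction of $H$, restricted descent in the best $k$-dimensional space has worst-case relative error
$$\Theta\big(\min\{1,\ k^{-1}\log(1+\tau/k)\}\big),$$
with universal constants. Convexity is unnecessary when $\tau\le1/2$. We also determine the optimal representation error, which has a smaller order on long windows. There, accuracy $\varepsilon$ at every step requires $\Theta(\varepsilon^{-2/3}\log\tau)$ directions for representation and $\Theta(\varepsilon^{-1}\log\tau)$ for restricted descent. A span of proximal points attains the second rate. The lower bounds hold even for spaces chosen with full knowledge of the loss.

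## 1 Introduction

A low-dimensional description of training can be used to store a trajectory or to continue optimization inside it. The first use needs only small projection errors. In the second, these errors perturb later gradients. Our question is: *how many directions does each use need when the window is arbitrarily long?*

Anonymous (2026) gives the local answer. For a fixed loss, a fixed number of steps and $\eta\to0$, representation and the projected linearized recurrence have normalized error $O(\eta^2)$ under the same two capture conditions. With nonzero transverse curvature, the best line has error $\Theta(\eta)$ and the minimum dimension is two. The constants depend on the number of steps, and that paper explicitly excludes fixed-time and long-horizon guarantees.

We prove the following.

- **Sharp dimension laws at every horizon.** Matching upper and lower bounds give the joint dependence on dimension, step size and horizon, for both representation and response.
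- **A separation between the two.** For every space, response error exceeds representation error by a factor at most $O(\sqrt{1+\tau})$. This factor is attained even when the two spaces are optimized separately.
- **A uniform local theory.** The capture conditions, best-line constant and two-dimensional sufficiency of Anonymous (2026) hold with remainders controlled by elapsed time, uniformly in the number of steps.

## 2 Response Target and Loss Class

Place the anchor at the origin. Let $L:\mathbb R^d\to\mathbb R$ have a $\Lambda$-Lipschitz gradient, with $g=\nabla L(0)\ne0$ and $G=\|g\|$. Assume $H\ge2$ and $\alpha:=\eta\Lambda\le1$, and set $\tau=\alpha H$. The loss is *admissible* if it is convex or if $\tau\le1/2$.

**Matched response.** For a subspace $V$ with orthogonal projector $\Pi$, define
$$x_{h+1}=x_h-\eta\nabla L(x_h),\qquad y_{h+1}=y_h-\eta\Pi\nabla L(y_h),\qquad x_0=y_0=0.\tag{1}$$
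Anonymous (2026) linearizes the second recurrence at the anchor. We retain the actual gradient because a frozen linearization need not stay accurate over a long window. Proposition 4 covers both versions.

**Accuracy target.** The representation and response errors are
$$R(V)=\max_{1\le h\le H}\frac{\|(I-\Pi)x_h\|}{\|x_h\|},\qquad E(V)=\max_{1\le h\le H}\frac{\|x_h-y_h\|}{\|x_h\|}.\tag{2}$$
The denominators are positive (Appendix A.1). Replacing maxima by averages gives $\bar R$ and $\bar E$, the metric of the earlier paper. Define
$$\mathcal E_k=\sup_{d,\ L\text{ admissible}}\ \inf_{\dim V\le k}E(V),$$
and define $\mathcal R_k,\bar{\mathcal R}_k,\bar{\mathcal E}_k$ in the same way. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ below are universal, as are $c$ and $C$.

## 3 How Many Directions Reproduce a Trajectory?

**Control the feedback of projection errors.**

**Theorem 1 (Response capture at every horizon).** *For every admissible loss and every subspace,*
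$$R(V)\le E(V)\le\sqrt{1+18\tau}\;R(V).\tag{3}$$

On convex losses, the squared distance between $y_h$ and $\Pi x_h$ grows by at most one Bregman divergence per step. No exponential stability factor arises (Appendix A.2).

**Optimize over all spaces.**

**Theorem 2 (Sharp dimension laws).** *Put $\ell=\log(e+\tau/k)$ and $\nu=\min\{\tau,\sqrt\tau,\sqrt k\}$. There is a universal $c_*>0$ such that, for $1\le k\le c_*H$,*
$$\mathcal E_k\asymp\min\Big\{1,\frac{\log(1+\tau/k)}k\Big\},\tag{4}$$
$$\mathcal R_k\asymp\min\Big\{1,\frac{\nu\,\ell^{3/2}}{k^2}\Big\},\qquad\bar{\mathcal R}_k\asymp\frac\nu{k^2},\tag{5}$$
$$\frac{\min\{\tau,k\}}{k^2}\lesssim\bar{\mathcal E}_k\le\mathcal E_k.\tag{6}$$
*The upper bounds hold for all $k\ge1$. The lower bounds are attained by convex $C^\infty$ losses.*

There are three regimes.

| Window | Representation $\mathcal R_k$ | Response $\mathcal E_k$ |
|---|---|---|
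| $\tau\le1$ | $\tau/k^2$ | $\tau/k^2$ |
| $1\le\tau\le k$ | $\sqrt\tau/k^2$ | $\tau/k^2$ |
| $\tau\ge k$ | $\min\{1,\ell/k\}^{3/2}$ | $\min\{1,\ell/k\}$ |

Spans of selected iterates attain the representation bounds (Appendix A.3). In the last regime, Theorem 1 is too weak to give (4). We instead include large-step proximal points of $L$ in $V$. They are then also proximal points of $L|_V$, so the full and restricted dynamics follow a common polygon (Appendix A.4).

For the lower bounds, a convex loss excites many weak directions in succession. A perturbation that vanishes near the true trajectory turns deviations from it into a force along one necessary direction. The force has a fixed sign, so its effects accumulate (Appendices A.5–A.7).

**Corollary 3 (Minimum dimension and separation).**

*(a) Let $\varepsilon$ be below a universal constant and let $\tau\ge\varepsilon^{-2}$. The least dimension guaranteeing error at most $\varepsilon$ on every admissible loss is $\Theta(\varepsilon^{-1}\log\tau)$ for $E$, $\Theta(\varepsilon^{-2/3}\log\tau)$ for $R$, and $\Theta(\varepsilon^{-2/3})$ for $\bar R$.*

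*(b) If $1\le\tau\le k\le c_*H$, some convex admissible loss satisfies*
$$\inf_{\dim V\le k}\bar E(V)\ \gtrsim\ \sqrt\tau\inf_{\dim V\le k}R(V)>0.$$

Part (b) shows that the factor in (3) has the optimal order. It also gives the separation in both the averaged and the maximum metric.

**Recover the local theory.**

**Proposition 4 (Uniform local capture).** *Suppose $\tau\le1/2$ and $\nabla^2L$ is $\rho$-Lipschitz. Put*
$$T=\eta H,\quad q=-g/G,\quad A=\nabla^2L(0),\quad\beta=\|(I-qq^\top)Aq\|,\quad\xi=(\Lambda^2+\rho G)T^2.$$
*For every $V$ and each $X\in\{R,\bar R,E,\bar E\}$,*
$$X(V)+\xi\asymp\|(I-\Pi)q\|+T\|(I-\Pi)Aq\|+\xi.\tag{7}$$
*The minima of $\bar R$ and $\bar E$ over lines both equal $\frac{\lfloor H^2/4\rfloor}{2H}\beta\eta+O(\xi)$. These statements also hold for the projected linearized recurrence. The smoothness assumptions are needed only within distance $2TG$ of the anchor.*

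In particular, $\operatorname{span}\{q,Aq\}$ has error $O(\xi)$. Fixing $H$ and letting $\eta\to0$ recovers Theorems 1 and 2 of Anonymous (2026). This is consistent with our lower bounds, whose losses depend on the window and have no uniform bound on $\rho$.

## 4 What Do the Dimension Laws Require?

**Long windows need a curvature assumption.** Without one, logarithmic dimension fails even for representation.

**Proposition 5 (Negative curvature).** *Suppose $n=\lfloor\sqrt{\tau/32}\rfloor\ge2$. Some $\Lambda$-smooth concave quadratic has $R(V)\ge1/2$ whenever $\dim V\le n/2$.*

**Information and metric.** The upper bounds use future iterates or exact proximal solves. They determine the necessary dimension, but do not give a forecast from history alone. For the averaged response error, (6) is sharp when $\tau\lesssim k$ and leaves a gap of at most $O(\ell)$ otherwise.

## 5 Related Work

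**Training subspaces.** The closest work is Anonymous (2026), from which we take the anchored-space problem, the normalization, and the expansion and pairing arguments behind Proposition 4. Li et al. (2023) train in trajectory-derived spaces. Song et al. (2025) observe that alignment with a subspace need not make restricted training effective. Cosson et al. (2022) exploit assumed low-rank structure in the objective, which our upper bounds do not require.

**Convex gradient flows.** Rulla (1996), Savaré (1996) and Nochetto et al. (2000) establish optimal backward-Euler error bounds. Inequality (16) is a discrete counterpart of the last paper's variable-step estimate. The exponent $3/2$ parallels the time regularity studied by Savaré. Gupta et al. (2021) bound path lengths using, among other tools, self-contractedness. We also use the three-point identity of Chen & Teboulle (1993), and the passage between smooth and nonsmooth convex data familiar from Taylor et al. (2017).

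**Model reduction.** For quadratic losses, proximal points span a rational Krylov space. Exactness of Galerkin projection on such spaces is classical (van den Eshof & Hochbruck, 2006; Massei & Robol, 2019), and our construction uses its nonlinear analogue. Kolmogorov-width lower bounds obstruct representation (Ohlberger & Rave, 2015; Greif & Urban, 2019), and our count of omitted orthonormal directions is standard in that subject. The response lower bound exceeds the width and needs the additional drift construction.

## 6 Conclusion

Representation and restricted descent have comparable errors over bounded windows, but obey different dimension laws over long ones. On smooth convex losses, logarithmically many directions are necessary and sufficient for both at fixed uniform accuracy. Their accuracy exponents are $2/3$ and $1$, respectively. The logarithmic gap for averaged response remains open.

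## A Proofs of the Response Results

### A.1 Trajectory estimates

Write $v_h=x_h-x_{h-1}$ and $r_h=\|(I-\Pi)x_h\|$. Smoothness gives $\|v_{h+1}-v_h\|\le\alpha\|v_h\|$. Iterating and summing yields, whenever $\alpha h\le1/2$,
$$\|v_h\|\le2\eta G,\qquad\|x_h+h\eta g\|\le\alpha h^2\eta G,\qquad\tfrac12h\eta G\le\|x_h\|\le\tfrac32h\eta G.\tag{8}$$
At these steps, $\operatorname{span}\{g\}$ has relative representation error at most $2\alpha h$.

For convex $L$, set $D(a,b)=L(a)-L(b)-\langle\nabla L(b),a-b\rangle$. We use the inequalities (Nesterov, 2004, Theorem 2.1.5)
$$\frac1{2\Lambda}\|\nabla L(a)-\nabla L(b)\|^2\le D(a,b)\le\frac\Lambda2\|a-b\|^2.\tag{9}$$
Adding the lower bounds for $(a,b)$ and $(b,a)$ gives cocoercivity. Hence a gradient step on $L$, or on $L|_V$, is nonexpansive. Cocoercivity also gives $\langle v_h-v_{h+1},v_h\rangle\ge\alpha^{-1}\|v_{h+1}-v_h\|^2$, so
$$\|v_{h+1}-v_h\|^2\le\alpha\big(\|v_h\|^2-\|v_{h+1}\|^2\big).\tag{10}$$

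**Lemma 6.** *Let $p_i=p_{i-1}-s_ig_i$ with $s_i>0$, and put $t_i=s_1+\dots+s_i$. Suppose there are numbers $f_i$ with $f_j\ge f_i+\langle g_i,p_j-p_i\rangle$ for $1\le i,j\le n$. Then $\|g_i\|$ is nonincreasing, $\|p_i-p_n\|$ is nonincreasing for $0\le i\le n$, and*
$$\|p_n-p_0\|^2\ge\sum_{i=1}^n(t_i^2-t_{i-1}^2)\|g_i\|^2.\tag{11}$$

*Proof.* For $i\ge2$, the hypotheses for $i-1$ and $i$ give $\langle g_{i-1}-g_i,g_i\rangle\ge0$ and $f_{i-1}-f_i\ge s_i\|g_i\|^2$. The first inequality gives $\|g_i\|\le\|g_{i-1}\|$. Since $\langle g_i,p_i-p_n\rangle\ge f_i-f_n$, the second gives, for $i\ge1$,
$$\|p_{i-1}-p_n\|^2-\|p_i-p_n\|^2\ge s_i^2\|g_i\|^2+2s_i\sum_{j>i}s_j\|g_j\|^2.$$
Summing over $i$ proves (11). ∎

The lemma applies to any segment of convex gradient descent. Take $p_i=x_i$, $s_i=\eta$, $g_i=\nabla L(x_{i-1})$ and $f_i=L(x_{i-1})-\frac\eta2\|g_i\|^2$. By (9),
$$f_j-f_i-\langle g_i,x_j-x_i\rangle=D(x_{j-1},x_{i-1})-\tfrac\eta2\|g_j-g_i\|^2\ge0.$$
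Consequently, for $i<j$,
$$\|x_j-x_i\|\ge(j-i)\|v_j\|,\qquad\|x_i-x_j\|\le\|x_j\|.\tag{12}$$
By (8) or (12), every admissible loss satisfies
$$\|x_n\|\le3\|x_h\|,\qquad\|v_h\|\le4\|x_n\|/n\qquad(1\le n\le h\le H).\tag{13}$$
Taking $n=1$ shows that $x_h\ne0$.

### A.2 Capture controls response

**Lemma 7.** *Let $L$ be convex and let $y_h$ be projected descent from any point of $V$. Suppose $a_h\in V$ and $a_{h+1}=a_h-\eta\Pi\nabla L(b_h)$, with arbitrary $b_h\in\mathbb R^d$. Then*
$$\|y_{h+1}-a_{h+1}\|^2\le\|y_h-a_h\|^2+2\eta D(a_h,b_h).$$

*Proof.* Put $e=\nabla L(y_h)-\nabla L(b_h)$. The squared distance changes by $-2\eta\langle e,y_h-a_h\rangle+\eta^2\|\Pi e\|^2$. The three-point identity and (9) give
$$\langle e,y_h-a_h\rangle=D(y_h,b_h)+D(a_h,y_h)-D(a_h,b_h)\ge\tfrac\eta2\|e\|^2-D(a_h,b_h).\qquad∎$$

*Proof of Theorem 1.* The lower bound holds because $y_h\in V$. Let $d_h=\|y_h-\Pi x_h\|$. For convex $L$, apply Lemma 7 with $a_h=\Pi x_h$ and $b_h=x_h$. With (9), it gives $d_h^2\le\alpha\sum_{j<h}r_j^2$.

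If $\tau\le1/2$, the recursion $d_{h+1}\le(1+\alpha)d_h+\alpha r_h$ gives $d_h\le\sqrt e\,\alpha\sum_{j<h}r_j$. Cauchy–Schwarz then gives $d_h^2\le2\alpha\sum_{j<h}r_j^2$.

In both cases, (13) yields $d_h^2\le18\tau R^2\|x_h\|^2$. Finally, $\|x_h-y_h\|^2=r_h^2+d_h^2$. ∎

For $\tau\le1/2$, the linear bound on $d_h$ and (13) also give $\bar E\le(1+6\tau)\bar R$.

### A.3 Spaces spanned by iterates

**Lemma 8.** *Let $1\le n<H$, let $M\ge1$ be an integer, and put $t=\alpha n$. Some span of at most $3M+1$ iterates satisfies*
$$\frac{r_h}{\|x_h\|}\le\frac{12\min\{t,\sqrt t,\sqrt M\}}{M^2}\qquad(n\le h\le\min\{2n,H\}).$$

*Proof.* If $M\ge n$, retain all these iterates. Otherwise, divide the updates into at most $2M$ consecutive blocks of length at most $n/M$. In the convex case $\|v_h\|$ is nonincreasing. At most $M$ further cuts then ensure that $\|v_h\|^2$ varies within each block by at most
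$$\sigma:=\|v_{n+1}\|^2/M\le\|x_n\|^2/(n^2M).$$
Retain the endpoints of all blocks.

Consider a block from $x_i$ to $x_j$, of length $m=j-i$, with mean update $\bar v$. The squared distance of each of its iterates from the chord is at most
$$m\sum_{h=i+1}^j\|v_h-\bar v\|^2.$$
By (13), $\|v_h-\bar v\|\le4\alpha m\|x_n\|/n$. This bounds the distance by $4t\|x_n\|/M^2$. If $L$ is nonconvex, then $t\le1/2$ and no other bound is needed.

If $L$ is convex, (10) and Cauchy–Schwarz give $\|v_h-\bar v\|^2\le\alpha m\sigma$. Also $\|\bar v\|\ge\|v_j\|$ by (12), so
$$\sum_h\|v_h-\bar v\|^2=\sum_h\|v_h\|^2-m\|\bar v\|^2\le m\sigma.$$
The distance is therefore also at most $\min\{\sqrt t,\sqrt M\}\|x_n\|/M^2$. Now use $\|x_n\|\le3\|x_h\|$. ∎

Fix $0<\varepsilon\le1$. Retain $g$, and consider $n=1,2,4,\ldots<H$. When $t=\alpha n\le\varepsilon/4$, the direction $g$ suffices by (8). For the other $n$, apply Lemma 8 with
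$$M=\big\lceil\min\{(t/\varepsilon)^{1/2},\ t^{1/4}\varepsilon^{-1/2},\ \varepsilon^{-2/3}\}\big\rceil.$$
The minimum is at least $1/2$, so rounding costs a constant factor. Summing over dyadic $t\le\tau$ gives a space with $R(V)\le12\varepsilon$ and
$$\dim V\le1+C\min\big\{(\tau/\varepsilon)^{1/2},\ \tau^{1/4}\varepsilon^{-1/2},\ \varepsilon^{-2/3}\log(e+\tau\varepsilon^{2/3})\big\}.\tag{14}$$
For the third bound, sum the second choice of $M$ over $t\le\varepsilon^{-2/3}$ and the third choice over larger $t$.

For $k\ge2$ and a large universal $C_1$, each of the choices
$$\varepsilon=C_1\min\{\tau,\sqrt\tau\}/k^2,\qquad\varepsilon=(C_1\ell/k)^{3/2}$$
makes (14) at most $k$. For the second, use $\log(e+C_1\ell\tau/k)\le\ell+\log(C_1\ell)$. If the chosen $\varepsilon$ exceeds one, use $R\le1$. For $k=1$, the gradient line has $R\le\min\{1,2\tau\}$. This proves the upper bound for $\mathcal R_k$, and for $\bar{\mathcal R}_k$ when $\tau\le k$.

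For the remaining averaged bound, put $\varepsilon_n=\varepsilon\sqrt{H/n}$. Omit the dyadic interval starting at $n$ if $\varepsilon_n>1$. Otherwise use $M=\lceil\varepsilon_n^{-2/3}\rceil$. The dimension is $O(\sum_n\varepsilon_n^{-2/3})=O(\varepsilon^{-2/3})$, and $\bar R\lesssim\sum_n(n/H)\varepsilon_n\lesssim\varepsilon$. Thus $\bar{\mathcal R}_k\lesssim k^{-3/2}$.

### A.4 Spaces spanned by proximal points

Theorem 1 and the bound $\mathcal R_k\lesssim\min\{\tau,\sqrt\tau\}/k^2$ give $\mathcal E_k\lesssim\tau/k^2$. This proves the upper bound in (4) for $\tau\le k$. Assume now that $\tau>k$, so $L$ is convex.

**Construction.** Take an integer $M$ with $4\le M\le k/2$. Put $m_0=\lceil1/\alpha\rceil$ and $h_0=Mm_0$, so that $M\le\alpha h_0\le2M<\tau$. Appendix A.3 gives a space $V_0$ of dimension at most $M$ with representation error $O(M^{-3/2})$ through step $h_0$. By Theorem 1, every space containing $V_0$ has response error $O(1/M)$ through that step.

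Let $J=\lceil\log_2(H/h_0)\rceil$ and $p_0=x_{h_0}$. For $0\le j<J$ and $jM<i\le(j+1)M$, define
$$s_i=2^jm_0\eta,\qquad p_i=\arg\min_p\Big\{L(p)+\frac{\|p-p_{i-1}\|^2}{2s_i}\Big\}.\tag{15}$$
Set $V=V_0+\operatorname{span}\{p_0,\ldots,p_{JM}\}$ and $g_i=\nabla L(p_i)$. For $i\ge1$, optimality gives $g_i=(p_{i-1}-p_i)/s_i\in V$. Lemma 6 applies with $f_i=L(p_i)$.

**A common comparison path.** Start at $a_{h_0}=p_0$, and let $a_h$ move from $p_{i-1}$ to $p_i$ in $s_i/\eta$ equal steps $-\eta g_i$. Then $a_{2^jh_0}=p_{jM}$. Since $D(\cdot,p_i)$ is convex and vanishes at $p_i$, the sum of $2\eta D(a_h,p_i)$ over segment $i$ is at most
$$2s_iD(p_{i-1},p_i)\le2s_i^2\langle g_{i-1}-g_i,g_i\rangle\le s_i^2(\|g_{i-1}\|^2-\|g_i\|^2).$$
Let $\tilde y_h$ be projected descent from $\tilde y_{h_0}=p_0$. Because $g_i\in V$, Lemma 7 applies to the same path $a_h$ in both $\mathbb R^d$ and $V$. For $2^jh_0\le h\le2^{j+1}h_0$, it gives
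$$\max\{\|x_h-a_h\|^2,\|\tilde y_h-a_h\|^2\}\le S_j:=\sum_{i=1}^{(j+1)M}s_i^2(\|g_{i-1}\|^2-\|g_i\|^2).\tag{16}$$

**Bounding the accumulated error.** Summation by parts, (11) and (12) give
$$S_j\le s_1^2\|g_0\|^2+3\sum_{l=1}^js_{lM}^2\|g_{lM}\|^2\le\frac{\|x_{h_0}\|^2+3\|p_{jM}-p_0\|^2}{M^2}.$$
Here we used $s_1\|g_0\|=m_0\|v_{h_0+1}\|$, monotonicity of $\|g_i\|$, and $t_{lM}^2-t_{(l-1)M}^2\ge M^2s_{lM}^2$.

By (16) at step $2^jh_0$ and by (13), $\|p_{jM}-p_0\|\le\sqrt{S_j}+6\|x_h\|$. Since $M\ge4$, absorbing $\sqrt{S_j}$ gives $\sqrt{S_j}\lesssim\|x_h\|/M$. Nonexpansiveness gives
$$\|y_h-\tilde y_h\|\le\|y_{h_0}-x_{h_0}\|\lesssim\|x_h\|/M.$$
Therefore $E(V)\lesssim1/M$, with $\dim V\lesssim M\log(e+\tau/M)$.

Choose $M=\lfloor k/(C_1\ell)\rfloor$ with $C_1$ large. Then $\dim V\le k$, as in Appendix A.3. If this $M$ is below four, use $E(\{0\})=1$. This proves the upper bound in (4).

### A.5 A convex loss with many weak directions

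This subsection and the next prove the following statement.

**Proposition 9.** *There is a universal $c_0\in(0,1)$ with the following property. Suppose integers $N,m\ge1$ and a real $\lambda\in[1,m]$ satisfy*
$$100^N\lambda\le c_0\tau,\qquad100^Nm\le c_0H,\qquad Nm\ge4k.\tag{17}$$
*Then some convex, $\Lambda$-smooth, $C^\infty$ loss has $R(V)\gtrsim\sqrt\lambda/m^2$ and $E(V)\gtrsim\lambda/m^2$ for every $V$ of dimension at most $k$. If $N=1$, the same bounds hold for $\bar R$ and $\bar E$.*

**Scaling.** Put $s=1/m$, and let $U$ range over the $N$ scales $10^3,\ldots,10^{N+2}$. Use coordinates $(u,w,z)\in\mathbb R\times\mathbb R\times\mathbb R^{Nm}$. Index the entries of $z$ by $(U,i)$, $0\le i<m$, and write $\zeta=\sqrt\lambda z$. The anchor is $(1,1,0)$, and $x_h,y_h$ denote displacements from it.

We construct $F$ with $0\preceq\nabla^2F\preceq C_0I$, where $C_0\ge16$ is universal, and put $L(u,w,z)=F(u,w,\zeta)$. We run descent with step $\gamma=8\cdot100^{N+2}/H$. For small $c_0$, (17) gives
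$$C_0\lambda\gamma\le\alpha,\qquad\gamma m\le1.$$
Thus $(\gamma/\eta)L$ is $\Lambda$-smooth, and it has the same full and projected iterates at step $\eta$.

**The base function.** Choose a smooth convex nondecreasing $\varrho$ on $[0,\infty)$ that is constant near zero and equals $t$ for $t\ge1/2$. Choose a smooth convex nondecreasing $\Psi$ on $\mathbb R$, with bounded first and second derivatives, that equals $-\log(-t)$ for $t\le-1/4$. For $v$ of any dimension, set
$$B(u,v)=\Psi\big(\varrho(\|(u,v)\|)-2u\big).$$
This function is convex and has a universally bounded Hessian.

On the region $u\ge1$, $\|v\|\le u$, we have $B=-\log\phi$, where $n=\|(u,v)\|$ and $\phi=2u-n$. There,
$$\frac1u\le-\partial_uB\le\frac9{4u},\qquad\nabla_vB=\mu v\ \text{ with }\ \mu=\frac1{n\phi}\in\Big[\frac1{u^2},\frac2{u^2}\Big],\qquad\frac c{u^2}I\preceq\nabla^2B\preceq\frac C{u^2}I.\tag{18}$$
To check the Hessian bounds, put $e=(u,v)/n$. Then
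$$\nabla^2B=\frac{\nabla\phi\nabla\phi^\top}{\phi^2}+\frac{I-ee^\top}{n\phi},$$
while $\phi\asymp n\asymp u$, $\|\nabla\phi\|\le3$ and $\langle\nabla\phi,e\rangle=\phi/n\ge\sqrt2-1$.

**Exciting the weak directions.** All cutoffs below are smooth, take values in $[0,1]$, and have fixed profiles. Let $\varphi$ be supported in $(1/2,1)$ and equal to one on $[0.6,0.9]$. Let $\omega$ be radial, equal to one within radius $1/4$ and zero outside radius $1/2$. Define
$$P(u,\zeta)=\sum_{U,i}s^2\,\varphi\Big(\frac{u-U}{sU}-i\Big)\sin\Big(\frac{\zeta_{U,i}}{sU}\Big)\,\omega(\zeta/U).\tag{19}$$
The summands have disjoint supports. On a support at scale $U$, we have $U\le u\le2U$, $\|\zeta\|\le U/2$, $\|\nabla P\|\lesssim s/U$ and $\|\nabla^2P\|\lesssim U^{-2}$. Set
$$F_0=B(u,w)+B(u,\zeta)-\kappa P.$$
Fix a universal $\kappa\le1/200$ so small that $\kappa|\partial_uP|\le1/(2u)$ for $u\ge1$, and that $\nabla^2F_0$ dominates half the Hessian of $B(u,w)+B(u,\zeta)$. This is possible by (18).

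The descent trajectory of $F_0(u,w,\sqrt\lambda z)$ satisfies
$$\frac\gamma{u_h}\le u_{h+1}-u_h\le\frac{5\gamma}{u_h},\qquad0\le w_h\le1,\qquad\|\zeta_h\|\le\frac{su_h}{100}.\tag{20}$$
We verify this by induction. The last two bounds make (18) applicable, which gives the first bound and $0\le w_{h+1}\le(1-\gamma/u_h^2)w_h$. They also make $\omega=1$ in any active summand. Hence
$$\zeta_{h+1}=(1-\gamma\lambda\mu_h)\zeta_h+\gamma\lambda\kappa\nabla_\zeta P,\qquad\|\nabla_\zeta P\|\le2s/u_h.$$
Since $\mu_h\ge u_h^{-2}$ and $\kappa\le1/200$, the bound on $\zeta$ is preserved.

The same formulas give $|w_{h+1}-w_h|\le2\gamma/u_h$ and, using $\lambda s\le1$, $\|\zeta_{h+1}-\zeta_h\|\le\gamma/u_h$. The polygon through the iterates is therefore the graph of a $3$-Lipschitz function $u\mapsto(w,\zeta)$. Moreover $u_H^2\ge1+2\gamma H$, so $u_H>4U$ for every scale.

**Every small space misses many steps.** For $0\le i\le m$, define the disjoint sets
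$$I_{U,i}=\Big\{h:\ 0\le\frac{u_h-U}{sU}-i\le\frac12\Big\}.$$
Each has $\asymp sU^2/\gamma$ elements, by (20) and $\gamma m\le1$.

Take $h\in I_{U,i}$ and $h'\in I_{U,i+1}$. Between these steps, only summand $(U,i)$ of $P$ acts. At least $csU^2/\gamma$ of the steps have $\varphi=1$. Each of these adds at least $\gamma\lambda\kappa s/(2U)$ to coordinate $(U,i)$, because the sine's argument has magnitude at most $1/50$. All other additions are nonnegative. There are at most $5sU^2/\gamma$ steps in total, so the product of the damping factors is at least $e^{-20\lambda s}\ge e^{-20}$. Thus
$$\zeta_{h'}=\pi\zeta_h+\sigma\mathbf e_{U,i},\qquad0<\pi\le1,\qquad\sigma\ge12\delta_U,\qquad\delta_U:=c_1\lambda s^2U,$$
for a universal $c_1\in(0,1)$.

Let $V_z$ be the image of $V$ under projection onto the $z$ coordinates. The squared norms of the projections of all $\mathbf e_{U,i}$ onto $V_z$ sum to at most $k$. Hence all but $2k$ of these vectors have distance at least $1/\sqrt2$ from $V_z$. Some scale $U$ has at least $m/2$ such vectors.

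For each of them, $\operatorname{dist}(\zeta_h,V_z)+\operatorname{dist}(\zeta_{h'},V_z)\ge8\delta_U$ for all $h\in I_{U,i}$ and $h'\in I_{U,i+1}$. The distance is therefore at least $4\delta_U$ throughout one of these two sets. Each set is counted at most twice. We obtain a set $\mathcal B$ of steps with
$$|\mathcal B|\gtrsim U^2/\gamma,\qquad U\le u_h\le2.5U,\qquad\operatorname{dist}(\zeta_h,V_z)\ge4\delta_U\quad(h\in\mathcal B).\tag{21}$$
At these steps $r_h\ge4\delta_U/\sqrt\lambda$ and $\|x_h\|\lesssim U$. This proves $R\gtrsim\sqrt\lambda s^2$. If $N=1$, then $|\mathcal B|\gtrsim H$, and the bound holds for $\bar R$.

### A.6 Turning omitted directions into drift

**A perturbation that preserves the trajectory.** For each scale, mollify the polygon at radius $\delta_U/3$. This gives a smooth $3$-Lipschitz curve $(W_U(u),Z_U(u))$, within $\delta_U$ of the polygon, with second derivative $O(1/\delta_U)$.

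Let $\varphi_1$ be supported in $[1/2,4]$ and equal to one on $[0.9,3]$. Let $\chi$ be radial, zero within radius $3/2$ and one outside radius $2$. Define
$$Q=\sum_U\frac{\delta_U^2}{U^2}\,\varphi_1(u/U)\,\omega(w/U)\,\omega(\zeta/U)\arctan\Big(\frac{w-W_U(u)}{\delta_U}\Big)\chi\Big(\frac{\zeta-Z_U(u)}{\delta_U}\Big).\tag{22}$$
Each factor after the prefactor is bounded, with derivatives of order $j=1,2$ of size $O(\delta_U^{-j})$. Each summand therefore has Hessian $O(U^{-2})$. The supports are disjoint, and $\nabla^2F_0\succeq cU^{-2}I$ on them by (18).

Thus $F=F_0-\kappa'Q$ is convex for a small universal $\kappa'>0$, and its Hessian is universally bounded. The factor $\chi$ makes $Q$ vanish near every true iterate. The trajectory and (21) are unchanged. The loss is now fixed and does not depend on $V$.

Given $V$, fix the scale $U$ from (21) and write $\delta=\delta_U$. Let $\varepsilon=E(V)$, or let $\varepsilon=\bar E(V)$ if $N=1$. Suppose for contradiction that $\varepsilon\le c_2\lambda s^2$, where $c_2\le1$ is a sufficiently small universal constant. The implicit constants below do not depend on $c_2$. Hats denote coordinates of the projected trajectory $\hat\theta_h$.

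**Step 1: the trajectories are close.** Put $f_h=\|x_h-y_h\|$ and $I=\{h:U/2\le u_h\le4U\}$. Then $|I|\asymp U^2/\gamma$, and
$$\frac1{|I|}\sum_{h\in I}f_h\lesssim\varepsilon U,\qquad\max_{h\in I}f_h\lesssim\sqrt\varepsilon\,U.\tag{23}$$
For the maximum metric, both bounds are immediate. For the averaged metric, $U\asymp\gamma H\asymp1$ and $\|x_h\|\lesssim1$, which gives the first bound. Both trajectories have nonincreasing step lengths, so $|f_h-f_{h-1}|\lesssim\gamma$. Telescoping gives $f_h^2\lesssim\gamma\sum_{j\le h}f_j\lesssim\varepsilon$.

In the coordinates $(u,w,\zeta)$, the distance between the trajectories on $I$ is at most $C\sqrt{\lambda\varepsilon}\,U\le U/100$. Along the segments joining them, (18) applies, only scale $U$ can be active, and both $\omega$ cutoffs equal one. Consequently, for $h\in I$,
$$\partial_wQ(\hat\theta_h)\ge0,\qquad\|\nabla L(\hat\theta_h)\|\lesssim\frac1U+\frac{\lambda f_h}{U^2},\qquad|\partial_wB(\hat u_h,\hat w_h)-\partial_wB(u_h,w_h)|\lesssim\frac{f_h}{U^2}.\tag{24}$$

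**Step 2: $V$ nearly contains the $w$ direction.** Choose steps $j,j'$ with $u_j\in[2,3]$, $u_{j'}\in[201,202]$ and $f_j,f_{j'}\lesssim\varepsilon$. This is possible in the averaged case because each interval contains $\gtrsim H$ steps.

No weak direction has yet been excited at these steps. At least $1/(5\gamma)$ steps precede $j$, so $w_j\le e^{-1/45}$. Thus $x_j=(a,-b,0)$ and $x_{j'}=(a',-b',0)$, where
$$1\le a\le2,\qquad\tfrac1{50}\le b\le1,\qquad200\le a'\le201,\qquad0\le b'\le1.$$
Since $a'b-ab'\ge2$, the unit vector $\mathbf e_w$ is a combination of $x_j$ and $x_{j'}$ with bounded coefficients. Hence $\|(I-\Pi)\mathbf e_w\|\lesssim\varepsilon$.

**Step 3: the force acts on many steps.** By (21), (23) and Markov's inequality, at least half the steps in $\mathcal B$ have $f_h\le\delta/4$, provided $c_2$ is small. At such a step, $(W_U,Z_U)(\hat u_h)$ is within $7\delta/4$ of $(w_h,\zeta_h)$. Since $\hat\zeta_h\in V_z$,
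$$\|\hat\zeta_h-Z_U(\hat u_h)\|>2\delta,\qquad|\hat w_h-W_U(\hat u_h)|\le2\delta.$$
All cutoffs in (22) then equal one, and $\partial_wQ(\hat\theta_h)\ge\delta/(5U^2)$.

**Step 4: the force accumulates.** We have $\hat w_{h+1}-\hat w_h=-\gamma\langle\nabla L(\hat\theta_h),\Pi\mathbf e_w\rangle$. Put $\Delta_h=\hat w_h-w_h$. Step 2, (24) and $\lambda\varepsilon\le1$ give, for $h\in I$,
$$\Delta_{h+1}-\Delta_h\ge\gamma\kappa'\partial_wQ(\hat\theta_h)-C\gamma\Big(\frac\varepsilon U+\frac{f_h}{U^2}\Big).$$
By (23), there are $h_1,h_2\in I$ with $u_{h_1}<U$, $u_{h_2}>3U$ and $f_{h_1},f_{h_2}\lesssim\varepsilon U$. Sum the inequality over $h_1\le h<h_2$. Step 3, (21) and (23) give
$$C\varepsilon U\ge\Delta_{h_2}-\Delta_{h_1}\ge c\delta-C\varepsilon U.$$
Thus $\varepsilon\gtrsim\lambda s^2$, with a constant independent of $c_2$. For small $c_2$ this is a contradiction, which proves Proposition 9. ∎

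### A.7 Completing the lower bounds

Put $\tau_0=100/c_0$, and take $c_*$ sufficiently small.

**One scale.** If $\tau\ge\tau_0$, use $N=1$, $m=4k$ and $\lambda=\min\{k,\tau/\tau_0\}$. Proposition 9 gives
$$\bar R\gtrsim\sqrt{\min\{\tau,k\}}/k^2,\qquad\bar E\gtrsim\min\{\tau,k\}/k^2.$$
These are the averaged lower bounds. They also give the bounds for $\mathcal R_k$ and $\mathcal E_k$ when $\tau<4\tau_0k$.

**Many scales.** If $\tau\ge4\tau_0k$, take
$$N=\lfloor\log_{100}(c_0\tau/(4k))\rfloor\asymp\ell,\qquad\lambda=m=\lceil4k/N\rceil.$$
Condition (17) holds because $m\le4k$ and $\tau\le H$. We obtain $R\gtrsim m^{-3/2}$ and $E\gtrsim m^{-1}$, where $m^{-1}\asymp\min\{1,\ell/k\}$.

**Short windows.** If $\tau<\tau_0$, use $F_0$ with $N=\lambda=1$ and $U=10^3$. Move the anchor to $(U,0,0)$, and take
$$\gamma=\frac\alpha{C_0\tau_0},\qquad m=\Big\lceil\frac{10kU^2}{\gamma H}\Big\rceil.$$
Then $C_0\gamma\le\alpha$, $\gamma H\le1$ and $\gamma m\le20kU^2/H\le1$. The estimates (20) hold and give $u_H-U\ge\gamma H/(2U)\ge5ksU$. The window therefore contains $I_{U,0},\ldots,I_{U,4k}$.

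Apply the count leading to (21) to the first $4k$ weak coordinates. It gives $\gtrsim ks/\gamma\asymp H$ steps with $r_h\gtrsim s^2$. Since $\|x_h\|\lesssim\gamma H\asymp\tau$ and $s\asymp\tau/k$, we get $\bar R\gtrsim\tau/k^2$. All four errors dominate $\bar R$. This completes the proof of Theorem 2. ∎

*Proof of Corollary 3.* In (a), $\tau$ is large and the stated dimensions are at most $C\sqrt\tau\log\tau\le\tau^{2/3}\le c_*H$. For $k\le\tau^{2/3}$ we have $\ell\asymp\log\tau$ and $\nu=\sqrt k$, so the claims follow by inverting (4) and (5). For (b), take the loss giving the lower bound in (6). Every $k$-dimensional space has $\bar E\gtrsim\tau/k^2$ and $R\gtrsim\sqrt\tau/k^2$, while Appendix A.3 supplies one with $R\lesssim\sqrt\tau/k^2$. ∎

### A.8 Uniform local capture

We prove Proposition 4. By (8),
$$\nabla L(x_j)=g+j\eta GAq+O\big(G(\Lambda^2+\rho G)(j\eta)^2\big).$$
Put $a=(I-\Pi)q$ and $b=(I-\Pi)Aq$. Summing and projecting gives
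$$\frac{r_h}{h\eta G}=\Big\|a-\frac{(h-1)\eta}2b\Big\|+O(\xi).$$
Let $S=H^{-1}\sum_{j=0}^{H-1}\|a-j\eta b/2\|$. Pairing $j$ with $H-1-j$ gives
$$S\ge\frac{\lfloor H^2/4\rfloor}{2H}\eta\|b\|\ge\frac{T\|b\|}9.\tag{25}$$
Also $\|a\|\le S+T\|b\|/2$, and each summand is at most $\|a\|+T\|b\|/2$. With (8) and Theorem 1, these bounds prove (7).

By (8), $\bar R=S+O(\tau S+\xi)$. An optimal line has $\bar R\le2\tau$, so $S+\|a\|\lesssim\tau+\xi$. For any line, $\|\Pi-qq^\top\|=\|a\|$, and hence $\big|\|b\|-\beta\big|\le\Lambda\|a\|$. Since $\tau^2\le\xi$, (25) gives the claimed lower bound.

The line spanned by $q-(H-1)\eta Aq/4$ has $a=(H-1)\eta b/4$. It attains equality in the first inequality of (25) and has $\|a\|\le\tau/4$, which gives the upper bound. The inequalities $\bar R\le\bar E\le(1+6\tau)\bar R$ transfer the result to $\bar E$.

Finally, let $y'_{h+1}=y'_h-\eta\Pi(g+Ay'_h)$ with $y'_0=0$. As in (8), $\|y_h\|\le2h\eta G$. Moreover,
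$$\|y_{h+1}-y'_{h+1}\|\le(1+\alpha)\|y_h-y'_h\|+\tfrac12\eta\rho\|y_h\|^2.$$
Thus $\|y_h-y'_h\|/\|x_h\|\lesssim\xi$. Every point at which $L$ was used lies within distance $2TG$ of the anchor. ∎

### A.9 Negative curvature

We prove Proposition 5. Put $b=\lfloor H/n\rfloor$ and
$$L(x)=-\sum_{i=1}^n\frac{e^{8i/b}-1}{2\eta}\big(x^{(i)}+e^{-4i^2}\big)^2.$$
Since $8n/b\le16n^2/H\le\alpha/2$, this loss is $\Lambda$-smooth. For $1\le j\le n$,
$$x_{jb}^{(i)}=e^{4j^2}e^{-4(i-j)^2}(1-e^{-8ij}).$$
Hence $x_{jb}/\|x_{jb}\|$ is within $0.1$ of $\mathbf e_j$. If $\dim V\le n/2$, some $\mathbf e_j$ has distance at least $1/\sqrt2$ from $V$. Therefore $R(V)\ge1/2$. ∎
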